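# Scaling Laws for Nested Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scaling law describes a family of models, one for each size. We ask whether a single associative memory can follow its scaling law when it is truncated, so that every leading block of its weight matrix is itself a good memory. For random embeddings, Zipf-distributed inputs and a vocabulary much larger than the width, we determine exactly which errors are jointly achievable, to leading order, at any finite set of widths. Serving a long sequence of sizes that grow by a factor $r$ costs $1+1/r$ times the parameters. Serving all widths costs exactly twice the parameters. The lower bounds hold for all matrices, and explicit weighted outer products attain them.

## 1 Introduction

Language models are often deployed at several sizes. One way to obtain such a family is to train a single network whose smaller members keep only the first coordinates of its layers (Yu et al., 2019; Kusupati et al., 2022; Devvrit et al., 2023; Godey & Artzi, 2026). The same weights then serve models of very different capacities, and it is not clear how much knowledge this costs.

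We study this question in the model of Cabannes, Dohmatob & Bietti (2024), where a $d\times d$ matrix stores associations between heavy-tailed tokens. Their best scheme writes the $P$ most frequent associations, with $P$ tuned to $d$. Each point of their scaling curve therefore comes from a different memory. We ask how closely one matrix can follow the whole curve, and obtain the following answers.

- We find the capacity region of nested memories. It is given by a scalar recursion, and it is attained by outer products whose weights vary across the entries of the matrix.
- We solve the recursion for geometric sequences of widths. We then show that a memory usable at every width keeps exactly one half of the capacity.

**Related work.** Outer-product memories go back to Kohonen (1972), among others. With many outputs they store $d^2$ associations up to logarithms (Nichani et al., 2024). The sharp threshold $d^2=2n\log n$ for recalling $n$ pairs was predicted by Giorlandino et al. (2026), and independently conjectured and then proved by Barnfield et al. (2026).

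The closest work is that of Lee, Iman & Ahn (2026). For one-to-one associations among $M$ pairs, they show that an overloaded matrix recalls at most $(1+o(1))d^2/(2\log M)$ of them, and that writing the most frequent ones is optimal. Our single-width case is essentially their result. Two devices in Appendix A.5 also appear in their proof: a covering argument that conditions on leading singular directions, and a union bound over subsets of tokens. All these works concern one width at a time.

For linear reconstruction, nesting is free because principal subspaces are nested (Rippel et al., 2014; Talukder et al., 2026). Our question is also analogous to successive refinement in source coding (Equitz & Cover, 1991). We know of no earlier capacity result for nested memories.

## 2 Model for Nested Memory

**The data.** Inputs $x\in\{1,2,\dots\}$ have probabilities $p(x)=C_\alpha x^{-\alpha}$ with $\alpha>1$. Each has an output $f_*(x)\in[M]$. We assume that no output is overused: for a constant $C_0$,

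$$
|\{x\le L: f_*(x)=y\}|\le C_0\,(L/M+\log M)\qquad\text{for all } L \text{ and } y. \tag{1}
$$

An example is $f_*(x)=x \bmod M$, the map used in the experiments of Cabannes et al.

**The nested model, and its error.** The embeddings $e_x$ and $u_y$ have independent $\mathcal N(0,1)$ coordinates. At width $d$, a matrix $W$ uses only its leading $d\times d$ block $W^d$:

$$
\mathrm{score}_d(x,y)=\sum_{i,j\le d}u_{y,i}\,W_{ij}\,e_{x,j}.
$$

The token $x$ is *recalled* at width $d$ if $f_*(x)$ has the strictly largest score. The error $\mathcal E_d(W)$ is the probability under $p$ that a token is not recalled. We express it through the *load* $N_d(W)$, defined by

$$
\mathcal E_d(W)=\frac{C_\alpha}{\alpha-1}\,N_d(W)^{1-\alpha}.
$$

A memory that recalls exactly the first $P$ tokens has load $(1+o(1))P$.

**What do we want to know?** We want the loads that one matrix can reach at several widths at once. Except in Proposition 1, we let $M\to\infty$ and take all widths in $[M^\gamma,\epsilon_M M]$, where $\gamma>0$ is fixed and $\epsilon_M\to0$. "With high probability" (w.h.p.) means with probability tending to one over the embeddings. We write

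$$
\kappa=\sqrt{2\log M},\qquad n_d=d^2/\kappa^2 .
$$

The best load at a single width is $(1+o(1))n_d$, which is our benchmark.

## 3 Scaling laws under truncation

| Widths served | Fraction of $n_d$ kept at each | Error multiplier |
|---|---|---|
| one width | $1$ | $1$ |
| $d,2d,4d,\dots$ | $4/5$ | $(5/4)^{\alpha-1}$ |
| parameter counts in ratio $r$ | $r/(r+1)$ | $(1+1/r)^{\alpha-1}$ |
| all widths | $1/2$ | $2^{\alpha-1}$ |

*Table 1: Optimal performance of a nested memory. The last three rows are limits over long ranges of widths.*

**Why should nesting cost anything?** With few outputs it does not, because new rows can overwrite the effect of the old ones.

**Proposition 1 (Few outputs).** *Let $d_1<\dots<d_K$ have gaps of at least $M$. Almost surely, for any matrices $V_k\in\mathbb R^{d_k\times d_k}$, some $W$ has the same scores as $V_k$ at width $d_k$ for every $k$.*

When $M\gg d$, this cancellation is no longer available. If the added entries are small, they cannot lift new associations above the existing interference. If they are large, they drown the old associations, which must then be written again.

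### 3.1 Tight characterization of the loads

Fix $0<t_1<\dots<t_K$ and take widths with $d_k^2/d^2\to t_k$, for a reference width $d$. The target loads are $\nu_kn_d$, with $0<\nu_1\le\dots\le\nu_K$. Put $t_0=\nu_0=\Phi_0=0$ and $\delta_k=t_k-t_{k-1}$, and define

$$
\Phi_k=\Phi_{k-1}+\delta_k-\frac{\nu_{k-1}\,\delta_k}{\big(\sqrt{\Phi_{k-1}-\nu_{k-1}}+\sqrt{\Phi_{k-1}+\delta_k}\big)^2}. \tag{2}
$$

We call $\nu$ *admissible* if $\nu_k\le\Phi_k$ holds for $k=1,\dots,K$ in turn.

**Theorem 1 (Capacity region).**

*(a) If $\nu$ is admissible, then for every $\varepsilon>0$ an explicit scheme of the form (5) below satisfies, w.h.p., $N_{d_k}(W)\ge(1-\varepsilon)\nu_kn_d$ for all $k$.*

*(b) If $\nu$ is not admissible, then w.h.p. no matrix satisfies $N_{d_k}(W)\ge\nu_kn_d$ for all $k$. This remains true if each width may add to its block a correction of its own, of rank at most $d/\log^2M$.*

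In (b), the matrix may depend on the embeddings in any way, and the sets of recalled tokens need not be nested. The number $\Phi_k$ is the usable capacity at level $k$. It grows by the number of new parameters, less a charge for the associations already in use. For two widths, the region is

$$
\nu_1\le t_1,\qquad \nu_2\le t_2-\frac{\nu_1(t_2-t_1)}{(\sqrt{t_1-\nu_1}+\sqrt{t_2})^2}. \tag{3}
$$

Both extremes are severe. A memory that is optimal at its full width keeps only a vanishing fraction of its load after losing one percent of its coordinates. Conversely, if the smaller block is optimal, then $\nu_2\le t_1+(t_2-t_1)^2/t_2$. In that case ten percent more parameters bring less than one percent more load.

Here is the idea behind (2). Recall at width $d_k$ requires a correct score of about $\kappa\|W^{d_k}\|_F$. Let $z_k(x)$ be the correct score in this unit. Widening the memory shrinks the old $z_{k-1}$ by the factor $c_k=\|W^{d_{k-1}}\|_F/\|W^{d_k}\|_F$, and the new entries add a vector of limited norm. This leads to a deterministic problem.

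**Definition 1 (Margin path).** A margin path for $(\delta,\nu)$ consists of functions $z_0=0,z_1,\dots,z_K$ in $L^2(0,\infty)$ and numbers $c_k\in[0,1]$ such that

$$
\|z_k-c_kz_{k-1}\|^2\le(1-c_k^2)\,\delta_k,\qquad \mathrm{Leb}\{z_k\ge1\}\ge\nu_k . \tag{4}
$$

**Lemma 1.** *If $\nu$ is admissible, a margin path for $(\delta,\nu)$ exists. Otherwise there is $\lambda>1$ such that none exists for $(\lambda\delta,\nu)$.*

Appendices A.4 and A.5 make the reduction to (4) rigorous in both directions. For geometric sequences of widths, the recursion has a simple threshold.

**Proposition 2 (Geometric widths).** *Let $r>1$, $t_k=r^k$ and $\nu_k=\rho\,t_k$. Then $\nu$ is admissible for every $K$ if and only if $\rho\le r/(r+1)$.*

Starting afresh at each level, which is the choice $c_k=0$ in (4), gives only $\rho=1-1/r$.

### 3.2 Nested memory schemes

We let the weight of an association depend on the entry in which it is written:

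$$
W_{ij}=\sum_x q_{\max(i,j)}(x)\,u_{f_*(x),i}\,e_{x,j}, \tag{5}
$$

with deterministic weights $q_l(x)\ge0$. Its signal and its noise level at width $d$ are

$$
\sigma_d(x)=\sum_{l\le d}(2l-1)q_l(x),\qquad S_d=\sum_{l\le d}(2l-1)\sum_xq_l(x)^2 .
$$

**Proposition 3 (Recall criterion).** *Let $\mathcal D$ be a set of widths and let $C,\varepsilon>0$ be constants. Suppose that each $d\in\mathcal D$ has a threshold $P_d\in[n_d/C,Cn_d]$ with*

$$
q_l(x)\le C\min\{1,(n_d/x)^2\}\ \ (l\le d,\ x\ge 1),\qquad \sigma_d(x)\ge\kappa\sqrt{S_d}+\varepsilon d^2\ \ (x\le P_d). \tag{6}
$$

*Add $H\,\mathbf 1\{x\le n_l/\log M\}$ to $q_l(x)$, for a large enough constant $H$. Then w.h.p. $N_d(W)\ge(1-o(1))P_d$ for all $d\in\mathcal D$ simultaneously.*

The added term protects the most frequent tokens and uses a vanishing share of the capacity.

If $q_l$ does not depend on $l$, as in Cabannes et al., then (6) forces $q(x)^2\ge\|q\|^2/n_d$ for $x\le P_d$. Summing over tokens gives $\sum_k(\nu_k-\nu_{k-1})/t_k\le1$. Such weights cannot meet the criterion with a fixed fraction $\rho$ over a long geometric sequence.

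To serve all widths, we take instead

$$
P_l=(1-\varepsilon)\frac{n_l}{2},\qquad q_l(x)=\begin{cases}1&\text{if }x\le P_l,\\ 3\,(P_l/x)^2&\text{if }x>P_l.\end{cases} \tag{7}
$$

**Theorem 2 (All widths).** *Let $0<\varepsilon<1/2$.*

*(a) The scheme (7), with the added term of Proposition 3, satisfies w.h.p. $N_d(W)\ge(\tfrac12-\varepsilon)n_d$ simultaneously for all $d\in[M^\gamma,\epsilon_MM]$.*

*(b) There is $\Lambda=\Lambda(\varepsilon)$ such that, for any reference width $d$, w.h.p. every matrix $W$ has a width $d'\in[d,\Lambda d]$ with $N_{d'}(W)<(\tfrac12+\varepsilon)n_{d'}$.*

The best fully nested memory of width $d$ thus performs like a dedicated memory of width $d/\sqrt2$. The scheme (7) does not depend on $\alpha$, and its weights are not monotone in frequency. Each entry spends three quarters of its energy $\sum_xq_l(x)^2$ on tokens beyond its own threshold, in preparation for larger widths.

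## 4 Conclusion

One associative memory can follow its whole scaling curve with the optimal exponent. When the vocabulary is much larger than the width, it cannot do so with the optimal constant. The recursion (2) gives the exact loss, which reaches a factor two in parameters when all widths are served.

Our results are asymptotic and assume that the frequency ranking is known. They also assume frozen random embeddings, whereas practical nested models learn theirs. We leave open the transition at $M\asymp d$, and whether gradient descent on a sum of truncated losses finds weights like (7).

## A Proofs

### A.1 Tools

For matrices, $\|\cdot\|$ is the operator norm. Note that $\kappa^2n_d=d^2$ and $\log M=d^{o(1)}$. Besides the inequalities of Bernstein and Slepian, we use five standard facts.

**(T1)** (Laurent & Massart, 2000.) If $Z\sim\mathcal N(0,\Sigma)$, then with probability at least $1-2e^{-s}$,
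$$\big|\|Z\|^2-\operatorname{tr}\Sigma\big|\le2\sqrt{s\|\Sigma\|\operatorname{tr}\Sigma}+2s\|\Sigma\|.$$

**(T2)** (Chevet–Gordon and covariance estimation; see Vershynin, 2018.) Let $G$ be a standard Gaussian $m\times d$ matrix. Then $\mathbb E\|AG\|\le\|A\|_F+\sqrt d\,\|A\|$, and $\|AG\|$ has variance at most $\|A\|^2$. If $m\ge d$, then $\mathbb E\|G^\top G/m-I\|=O(\sqrt{d/m})$.

**(T3)** (Vapnik–Chervonenkis; see Vershynin, 2018.) For $m$ i.i.d. points in $\mathbb R^d$ with $m/d\to\infty$, w.h.p. the empirical frequencies of all half-spaces are within $o(1)$ of their probabilities.

**(T4)** (Symmetrization and contraction; Ledoux & Talagrand, 1991.) For independent centered random matrices $X_i$, and $A$ ranging over a bounded set,
$$\mathbb E\sup_A\Big|\sum_i\big(|\langle A,X_i\rangle|-\mathbb E|\langle A,X_i\rangle|\big)\Big|\le8\,\mathbb E\sup_A\Big|\Big\langle A,\sum_iX_i\Big\rangle\Big|.$$

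**(T5)** (Grothendieck factorization; see Tropp, 2009.) For a symmetric matrix $A$, let $\|A\|_{\infty\to1}$ be the maximum of $s^\top As'$ over sign vectors. There is a probability vector $\pi$ with $|w^\top Aw|\le2\|A\|_{\infty\to1}\sum_x\pi_xw_x^2$ for all $w$.

### A.2 Few outputs – Proof of Proposition 1

Let $U_k\in\mathbb R^{M\times d_k}$ have the truncated $u_y$ as rows. The scores at width $d_k$ depend on $W$ only through $U_kW^{d_k}$. Set $W^{d_1}=V_1$. Given $W^{d_{k-1}}$, extend its rows by zeros. The last $d_k-d_{k-1}$ columns of $U_k$ have rank $M$ almost surely. We can therefore choose the new rows so that $U_kW^{d_k}=U_kV_k$. ∎

### A.3 Margin paths – Proof of Lemma 1

**Identities.** As long as the recursion is defined, put

$$
b_k=\sqrt{\Phi_k-\nu_k},\qquad \mu_k=\frac1{b_{k-1}+\sqrt{b_{k-1}^2+\nu_{k-1}+\delta_k}},\qquad a_k=b_{k-1}+\delta_k\mu_k,
$$

and $g_k=b_{k-1}+\mu_k\nu_{k-1}$, $h_k=a_k+\mu_k\nu_{k-1}$. The number $\mu_k$ is the positive root of

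$$
(\nu_{k-1}+\delta_k)\mu_k^2+2b_{k-1}\mu_k=1. \tag{8}
$$

Hence $a_k^2=b_{k-1}^2+\delta_k(1-\nu_{k-1}\mu_k^2)=\Phi_k-\nu_{k-1}$, and so $a_k^2-b_k^2=\nu_k-\nu_{k-1}$. Equation (8) also gives

$$
h_k-g_k=\delta_k\mu_k,\qquad a_kh_k-b_{k-1}g_k=\delta_k,\qquad h_k^2-g_k^2=\delta_k(1+\nu_{k-1}\mu_k^2). \tag{9}
$$

Finally, $a_k$ is a weighted average:

$$
a_k=\frac{\nu_{k-1}b_{k-1}+\delta_k\sqrt{b_{k-1}^2+\nu_{k-1}+\delta_k}}{\nu_{k-1}+\delta_k}. \tag{10}
$$

It is therefore continuous, nondecreasing in $b_{k-1}$, and strictly increasing in $\delta_k$.

Given a unit vector $\zeta_m$ supported in $(\nu_{m-1},\infty)$, define by backward induction

$$
\zeta_k=\frac{\mathbf 1_{(\nu_{k-1},\nu_k]}+b_k\zeta_{k+1}}{a_k},\qquad\text{and set}\qquad w_k=\mu_k\mathbf 1_{(0,\nu_{k-1}]}+\zeta_k .
$$

Each $\zeta_k$ is a unit vector supported in $(\nu_{k-1},\infty)$. By (9), $h_k^2=g_k^2+\delta_k\|w_k\|^2$.

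**Construction.** Let $\nu$ be admissible, and start from $\zeta_{K+1}=\mathbf 1_{(\nu_K,\nu_K+1]}$. Put

$$
z_k=\mathbf 1_{(0,\nu_k]}+b_k\zeta_{k+1}=\mathbf 1_{(0,\nu_{k-1}]}+a_k\zeta_k,\qquad c_k=g_k/h_k .
$$

By (9),

$$
z_k-c_kz_{k-1}=\frac{\delta_k}{h_k}w_k,\qquad \frac{\delta_k}{h_k^2}\|w_k\|^2=1-c_k^2 . \tag{11}
$$

This is a margin path.

**Impossibility.** Let $m$ be the first index with $\nu_m>\Phi_m$, that is, with $a_m^2<\nu_m-\nu_{m-1}$. Replace $\delta$ by $\lambda\delta$, with $\lambda>1$ close to one. By (10), this inequality persists, and now $b_k>0$ for $1\le k<m$.

Suppose that a margin path exists for the new $\delta$. Taking the decreasing rearrangement of $|z|$ is positively homogeneous and $1$-Lipschitz on $L^2$. We may therefore assume that $z_k\ge1$ on $(0,\nu_k]$.

Start the backward induction from $\zeta_m=\mathbf 1_{(\nu_{m-1},\nu_m]}/\sqrt{\nu_m-\nu_{m-1}}$. We claim that for $k\le m$,

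$$
\langle w_k,z_{k-1}\rangle\le g_k\qquad\text{and}\qquad\langle w_k,z_k\rangle\le h_k . \tag{12}
$$

The first inequality is trivial for $k=1$. At any $k$ it implies the second, since (4) and Cauchy–Schwarz give

$$
\langle w_k,z_k\rangle\le c_kg_k+\sqrt{1-c_k^2}\,\sqrt{\delta_k}\,\|w_k\|\le h_k .
$$

To pass from $k$ to $k+1$, consider

$$
a_kw_k-b_kw_{k+1}=(a_k\mu_k-b_k\mu_{k+1})\mathbf 1_{(0,\nu_{k-1}]}+(1-b_k\mu_{k+1})\mathbf 1_{(\nu_{k-1},\nu_k]}.
$$

The second coefficient is positive by (8). Suppose that the first were negative. Since $b_k\le a_k$, we would have $\mu_{k+1}>\mu_k$. Then (8), used at $k+1$ and at $k$, would give

$$
1>\nu_{k-1}\mu_k^2+2a_k\mu_k=1+\delta_k\mu_k^2,
$$

which is absurd. So the function is nonnegative, and it is supported where $z_k\ge1$. Its integral is $a_kh_k-b_kg_{k+1}$. Pairing it with $z_k$ yields

$$
b_k\big(\langle w_{k+1},z_k\rangle-g_{k+1}\big)\le a_k\big(\langle w_k,z_k\rangle-h_k\big)\le0 .
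$$

This proves (12). But $\langle w_m,z_m\rangle\ge\mu_m\nu_{m-1}+\sqrt{\nu_m-\nu_{m-1}}>h_m$, a contradiction. ∎

### A.4 Outer products – Proofs of Proposition 3 and Theorem 1(a)

**The added term.** It changes $S_d$ by $O(d^2n_d/\log M)$, and hence $\kappa\sqrt{S_d}$ by $o(d^2)$. So (6) holds for the new weights, after changing $C$ and $\varepsilon$. For large $M$ we have $\kappa\sqrt{S_d}\le C'd^2$, with $C'$ independent of $H$. Moreover, $\sigma_d(x)\ge Hd^2/2$ for $x\le n_d/(4\log M)$. We write $q_{ij}=q_{\max(i,j)}$ for the new weights.

**Signal and variance.** Fix $d\in\mathcal D$, an integer $0\le d'<d$, a token $x\le Cn_d$ and an output $y$. Let $\Omega=[d]^2\setminus[d']^2$. The estimates in this paragraph depend only on $u$ and $e_x$, and they fail with probability smaller than any power of $1/M$. They therefore hold w.h.p. for all these choices at once.

Split $\sum_\Omega u_{y,i}W_{ij}e_{x,j}=T+Z$, where $T$ comes from the term $x$ in (5). Bernstein's inequality, first in $e_x$ and then in $u$, gives

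$$
T=\sum_\Omega q_{ij}(x)u_{y,i}u_{f_*(x),i}e_{x,j}^2=\mathbf 1\{y=f_*(x)\}\sum_\Omega q_{ij}(x)+O(d^{3/2}\log M). \tag{13}
$$

Given $u$ and $e_x$, the noise $Z$ is a centered Gaussian of variance $V=\sum_je_{x,j}^2V_j$, where

$$
V_j=\sum_{x'\ne x}\Big(\sum_{i:(i,j)\in\Omega}q_{ij}(x')\,u_{y,i}\,u_{f_*(x'),i}\Big)^2 .
$$

Let $\bar q$ be the upper bound on the weights in (6). Summing (1) over dyadic ranges gives

$$
Q:=\max_{y'}\sum_{f_*(x')=y'}\bar q(x')^2=O(n_d/M+\log M)=o(n_d/d).
$$

With $u_y$ truncated to width $d$, the tokens with $f_*(x')=y$ contribute at most $Q\|u_y\|^4=o(dn_d)$ to $V_j$. Given $u_y$, the other terms form the squared norm of a Gaussian vector. Its covariance is block diagonal, with one block for each output. It has operator norm at most $Q\|u_y\|^2=o(n_d)$, and trace at most $\sum_{i:(i,j)\in\Omega}u_{y,i}^2\|q_{ij}\|_2^2=O(dn_d)$.

By (T1) with $s=\log^2M$, the number $V_j$ exceeds this last sum by at most $o(dn_d)$. Applying Bernstein's inequality as in (13), we obtain

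$$
\kappa^2V\le\kappa^2(S_d-S_{d'})+o(d^4). \tag{14}
$$

**The most frequent tokens.** Take $d'=0$. By (14), $|Z|\le3C'd^2$ except with probability $M^{-9+o(1)}$. Choose $H=14C'$, and take a union bound over at most $M^4$ triples $(d,x,y)$. Then w.h.p., at every $d\in\mathcal D$, all tokens $x\le n_d/(4\log M)$ are recalled.

**The other tokens.** Cover $\mathcal D$ by $O(\log M)$ windows $[(1-\eta)d,d]$ with $d\in\mathcal D$, where $\eta\le1/10$ is a small constant. For $d'$ in a window, $\kappa^2(S_d-S_{d'})=O(\eta d^4)$. In particular $\kappa\sqrt{S_d}\le\kappa\sqrt{S_{d'}}+\varepsilon d^2/10$ for small $\eta$.

Fix a window and a token $x\le Cn_d$. By (14) and Gaussian tail bounds, if $\eta$ is small enough, the following hold except with probability $M^{-c}$, for some $c>0$.

- At width $d$, all $M$ noises are at most $\kappa\sqrt{S_d}+\varepsilon d^2/10$.
- At width $d$, the noise of $f_*(x)$ is at least $-\varepsilon d^2/10$.
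- At every width of the window, each noise is within $\varepsilon d^2/10$ of its value at $d$.

Together with (6) and (13), these imply that $x$ is recalled at every $d'\in\mathcal D$ in the window with $x\le P_{d'}$.

The tokens $x>n_d/(8\log M)$ for which these bounds fail have expected mass $O(M^{-c}(n_d/\log M)^{1-\alpha})$. By Markov's inequality and a union bound, w.h.p. this mass is at most $M^{-c/2}n_d^{1-\alpha}$ in every window. Smaller tokens are covered by the previous paragraph. Hence $\mathcal E_d\le(1+o(1))\,p(\{x>P_d\})$ throughout $\mathcal D$, which proves Proposition 3. ∎

**Proof of Theorem 1(a).** Take the path (11), in which $c_1=0$ and $c_k>0$ for $k\ge2$. Define $\theta_K=1$ and $\theta_{k-1}=c_k\theta_k$. With $n'=(1-\varepsilon/2)n_d$ and $d_0=0$, set

$$
q_l(x)=\frac{\theta_k}{h_k}\,w_k(x/n')\qquad\text{for }d_{k-1}<l\le d_k .
$$

The $w_k$ are fixed nonnegative step functions of bounded support, so the first condition in (6) holds. The identities (11) telescope to

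$$
\sigma_{d_k}(x)=d^2\big(\theta_kz_k(x/n')+o(1)\big),\qquad S_{d_k}=d^2n'\big(\theta_k^2+o(1)\big).
$$

For $x\le\nu_kn'$, the signal is thus $(1+o(1))\theta_kd^2$, while $\kappa\sqrt{S_{d_k}}=(1+o(1))\sqrt{1-\varepsilon/2}\,\theta_kd^2$. Proposition 3 applies with $P_{d_k}=\nu_kn'$. ∎

### A.5 Arbitrary matrices – Proof of Theorem 1(b)

In the next two lemmas, embeddings are truncated to a width $d$, and $L\asymp n_d$ and $R\asymp d/\log^2M$ are integers. Write $v_x=u_{f_*(x)}$ and $\Gamma=L^{-1}\sum_{x\le L}v_xv_x^\top$. By (1), each $u_yu_y^\top$ has weight $o(1/d)$ in $\Gamma$. So (T2) gives $\|\Gamma\|\le1+o(1)$ w.h.p.

**Lemma 2 (Recall needs a margin).** *Fix $\varepsilon>0$ and $J\ge1$. W.h.p. the following holds for every $W\in\mathbb R^{d\times d}$, and every orthogonal projection $\Pi$ of rank at most $JR$ whose range contains the columns of a best rank-$R$ approximation of $W$. With $B=(I-\Pi)W$, all but $\varepsilon L$ of the recalled tokens $x\le L$ satisfy*

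$$
v_x^\top Be_x>(1-\varepsilon)\,\kappa\,\|B\|_F .
$$

*Proof.* The zero matrix recalls nothing, so assume $\|W\|_F=1$. Let $\psi(v)=\max_yu_y^\top v$, and fix a small $\eta>0$.

*Step 1: the best score is large.* By (T3), for any constant $A$, w.h.p. $\psi(v)\ge A\|v\|$ for all $v$. Also by (T3), w.h.p. each unit vector $w$ has at most $\eta L$ tokens with $|w^\top e_x|<\eta$. Average this over the right singular vectors of $W$, weighted by the squared singular values. Markov's inequality then shows that all but $2\eta L$ tokens have $\|We_x\|\ge\eta/2$.

*Step 2: the low-rank part carries little signal.* Condition on $u$, and let $X$ range over matrices of rank at most $JR$ with $\|X\|_F\le1$. The mean of $L^{-1}\sum_x|v_x^\top Xe_x|$ is at most $\|\Gamma\|^{1/2}$. By (T4) and (T2), the expected uniform deviation from this mean is at most

$$
\frac{8\sqrt{JR}}{L}\,\mathbb E\Big\|\sum_{x\le L}v_xe_x^\top\Big\|=O\big(\sqrt{Rd/L}\big)=o(1).
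$$

So w.h.p. the average is at most $2$ for every $X$. Taking $X=\Pi W$, all but $\eta L$ tokens have $|v_x^\top\Pi We_x|\le2/\eta$.

*Step 3: the remainder creates strong rivals.* Let $\beta(W)$ be the Frobenius distance from $W$ to the matrices of rank at most $R$, so that $\beta(W)\ge\|B\|_F$. We show that w.h.p., for every $W$, all but $\eta L$ tokens satisfy

$$
\psi(We_x)\ge(1-\eta)^2\kappa\,\beta(W)-2\|We_x\|-2. \tag{15}
$$

Put $\omega=\kappa^2/R=O(\log^3M/d)$. We condition on $u$, assuming $\psi\ge0$ and the following properties.

1. For every $v$, at least $M/2$ outputs have $|u_y^\top v|\le2\|v\|$.
2. Uniformly over $\Sigma\succeq0$ with $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\le\omega$, we have $M^{-1}\sum_y|u_y^\top\Sigma u_y-1|=o(1)$.
3. For every $Y\subset[M]$, we have $\|\sum_{y\in Y}u_y\|^2\le|Y|(2d+6|Y|\log M)$.

All three hold w.h.p. The first follows from $M^{-1}\sum_yu_yu_y^\top\preceq2I$. In the second, each term has mean at most $\sqrt{2\omega}$, and (T4) and (T2) bound the expected uniform deviation by $O(\sqrt{d/M})$. The third is (T1) with $s=2|Y|\log M$ and a union bound.

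Fix $W$ with $\beta=\beta(W)\ge1/\kappa$. Write $W=W'+\beta V$, where $W'$ is its singular value decomposition truncated at rank $R$. Then $\|V\|_F=1$ and $\|V\|^2\le\omega$. For a standard Gaussian $e$, the vectors $W'e$ and $Ve$ are independent and orthogonal. Condition on $W'e$, and put $\xi_y=V^\top u_y$. By properties 1 and 2, at least $M/3$ outputs satisfy

$$
|u_y^\top W'e|\le2\|W'e\|,\qquad 1-\eta\le\|\xi_y\|\le2 .
$$

Let $\tau=\log^{-2}M$. For one such $y$, let $Y=\{y':\langle\xi_y,\xi_{y'}\rangle>\tau\}$. Since $\|V\xi_y\|^2\le4\omega$, property 3 gives

$$
|Y|^2\tau^2\le4\omega|Y|(2d+6|Y|\log M),
$$

and so $|Y|=O(\log^7M)$. We can therefore greedily select $m=M^{1-o(1)}$ of these outputs whose $\xi_y$ have pairwise inner products at most $\tau$.

The corresponding standard Gaussians $\xi_y^\top e/\|\xi_y\|$ have correlations at most $4\tau$. Let $G_0,\dots,G_m$ be independent standard Gaussians. By Slepian's inequality, the probability that the former are all at most $(1-\eta)\kappa$ is bounded by

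$$
\mathbb P\big(2\sqrt\tau\,G_0\le-\eta\kappa/2\big)+\mathbb P\Big(\max_{1\le i\le m}G_i\le(1-\eta/3)\kappa\Big)\le e^{-c\log^3M}.
$$

Outside this event, (15) holds with $-1$ in place of the final $-2$. When $\beta<1/\kappa$, that stronger inequality always holds, since $\psi\ge0$.

The $e_x$ are independent. So for fixed $W$, the probability that more than $\eta L$ tokens violate the stronger inequality is at most $2^Le^{-c\eta L\log^3M}\le e^{-c'd^2\log^2M}$. The Frobenius unit sphere has a $d^{-2}$-net of size $e^{O(d^2\log M)}$, over which we take a union bound. W.h.p. all $\|u_y\|$, and all $\|e_x\|$ with $x\le L$, are at most $2\sqrt d$. Passing from $W$ to a nearest point of the net then changes both sides of (15) by $o(1)$. This proves (15).

*Conclusion.* Take $x$ outside the $4\eta L$ exceptions, and write $\psi=\psi(We_x)$. By Step 1, a large enough $A=A(\eta)$ ensures $2\|We_x\|+2+2/\eta\le\eta\psi$. If $x$ is recalled, then $v_x^\top We_x=\psi$, so Step 2 gives $v_x^\top Be_x\ge(1-\eta)\psi>0$. Step 3 gives $(1+\eta)\psi\ge(1-\eta)^2\kappa\|B\|_F$. Taking $\eta$ small proves the lemma. ∎

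**Lemma 3 (Signal budget).** *Fix $\varepsilon>0$, and let $\Omega=[d]^2\setminus[d']^2$ have size $D\asymp d^2$. W.h.p. there is a set $\mathcal I\subset[L]$, missing at most $\varepsilon L$ tokens, such that every matrix $\Delta$ supported on $\Omega$ satisfies*

$$
\sum_{x\in\mathcal I}(v_x^\top\Delta e_x)^2\le(1+\varepsilon)\,D\,\|\Delta\|_F^2 .
$$

*Proof.* Let $\phi_x$ be the restriction of $v_xe_x^\top$ to $\Omega$, and let $G$ be the Gram matrix of the $\phi_x$. Condition on $u$. W.h.p. $\mathbb E_e\|\phi_x\|_F^2=(1+o(1))D$ for all $x$, by (T1).

For $w\in\{0,\pm1\}^L$, the sum $\sum_xw_x\phi_x$ is Gaussian. Its covariance has trace $(1+o(1))D\|w\|^2$ and operator norm at most $L\|\Gamma\|$. Apply (T1) with $s=2L$ and a union bound over the $3^L$ vectors $w$. Since $L=o(D)$, w.h.p.

$$
|w^\top(G-DI)w|=o(DL)\quad\text{uniformly in }w.
$$

For sign vectors $s,s'$, polarization with $w=(s\pm s')/2$ gives $\|G-DI\|_{\infty\to1}=o(DL)$. Take $\pi$ from (T5), and let $\mathcal I=\{x:\pi_x\le1/(\varepsilon L)\}$. The restriction of $G$ to $\mathcal I$ has norm at most $(1+o(1))D$, which is the claim. ∎

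**From loads to counts.** Let $\nu$ be inadmissible, and take $\lambda$ from Lemma 1. Put $n=n_d$, $L=\lceil Cn\rceil$ and $R=\lfloor d/\log^2M\rfloor$. Suppose that, for every $k$, the matrix $W_k=W^{d_k}+Y_k$ has load at least $\nu_kn$, where $Y_k$ has rank at most $R$.

If $W_k$ recalls $m_k$ tokens of $[L]$, its error is at least $\sum_{m_k<x\le L}p(x)$. Hence

$$
(m_k+1)^{1-\alpha}\le(\nu_kn)^{1-\alpha}+L^{1-\alpha}.
$$

Fix $C$ so large that this implies $m_k\ge\lambda^{-1/4}\nu_kn$. Then fix $\varepsilon>0$ such that

$$
(K+1)\varepsilon L\le(\lambda^{-1/4}-\lambda^{-1/2})\nu_1n,\qquad \frac{1+\varepsilon}{(1-\varepsilon)^2}<\lambda^{1/2}.
$$

We work on the event that Lemma 2 holds at each $d_k$ with $J=2K^2$, and that Lemma 3 holds for each $\Omega_k=[d_k]^2\setminus[d_{k-1}]^2$. This event does not depend on $W$ or on the $Y_k$.

**One projection for all widths.** Collect the columns of every $Y_k$ and of a best rank-$R$ approximation of every $W_k$, padded with zeros to length $d_K$. Let $\Pi$ project onto the span of their truncations to the widths $d_1,\dots,d_K$. Its rank is at most $2K^2R$.

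The range of $\Pi$ is invariant under each truncation, so $\Pi$ commutes with them. Hence each leading block $\Pi^{d_k}$ is an orthogonal projection, and $B=(I-\Pi)W^{d_K}$ satisfies

$$
B^{d_k}=(I-\Pi^{d_k})W^{d_k}=(I-\Pi^{d_k})W_k .
$$

Lemma 2 thus applies to the leading blocks of the single matrix $B$. In particular, they are nonzero.

**The margin path.** Let $\mathcal I$ be the intersection of the $K$ sets given by Lemma 3. For $x\in\mathcal I$, put

$$
z_k(x)=\frac{v_x^\top B^{d_k}e_x}{(1-\varepsilon)\kappa\|B^{d_k}\|_F},\qquad c_k=\frac{\|B^{d_{k-1}}\|_F}{\|B^{d_k}\|_F},
$$

with $z_0=0$ and $c_1=0$. View $z_k$ as a step function in which each token occupies an interval of length $\lambda^{1/2}/n$.

By Lemma 2, at least $m_k-(K+1)\varepsilon L\ge\lambda^{-1/2}\nu_kn$ tokens have $z_k(x)\ge1$. They occupy measure at least $\nu_k$.

The restriction of $B$ to $\Omega_k$ has squared Frobenius norm $(1-c_k^2)\|B^{d_k}\|_F^2$. Lemma 3 therefore gives, for large $M$,

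$$
\|z_k-c_kz_{k-1}\|^2\le\frac{\lambda^{1/2}}{n}\cdot\frac{(1+\varepsilon)(d_k^2-d_{k-1}^2)}{(1-\varepsilon)^2\kappa^2}\,(1-c_k^2)\le\lambda\delta_k(1-c_k^2).
$$

This is a margin path for $(\lambda\delta,\nu)$, contradicting Lemma 1. ∎

### A.6 Geometric widths – Proof of Proposition 2

Admissibility at $k=1$ requires $\rho\le1$, which we assume. Let $\bar b_k=b_k/\sqrt{t_k}$, so that $\bar b_1=\sqrt{1-\rho}$. By homogeneity, the identities of A.3 give $\bar b_{k+1}=F(\bar b_k)$, where

$$
rF(b)^2=b^2+(r-1)(1-\rho-\rho\mu^2),\qquad (\rho+r-1)\mu^2+2b\mu=1,\quad\mu>0 .
$$

Admissibility for every $K$ means that the expression for $rF(b)^2$ stays nonnegative along this orbit. By (10), $F$ is continuous and nondecreasing on the closed half-line where it is defined.

A fixed point is a solution of $b^2+\rho\mu^2=1-\rho$. Multiplying the right side by $(\rho+r-1)\mu^2+2b\mu=1$ turns this into

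$$
\big(b/\mu-(1-\rho)\big)^2=(1-\rho)r-\rho .
$$

As $b$ ranges over $[0,\infty)$, so does $b/\mu$. A fixed point therefore exists exactly when $\rho\le r/(r+1)$.

If one exists, it is at most $\sqrt{1-\rho}=\bar b_1$, and the orbit stays above it forever. Conversely, an infinite orbit is monotone, and it is bounded because $\Phi_k\le t_k$. It then converges to a fixed point. ∎

### A.7 All widths – Proof of Theorem 2

**(a)** The first condition in (6) holds with $C=3$. For $x\le P_d$, let $l_x\le d$ be the real solution of $P_{l_x}=x$. Then

$$
\sigma_d(x)=\sum_{l<l_x}3(2l-1)(l/l_x)^4+\sum_{l_x\le l\le d}(2l-1)=l_x^2+(d^2-l_x^2)+O(d)=d^2+O(d).
$$

Also $\sum_xq_l(x)^2\le4P_l+9$. Hence $S_d\le(2+o(1))P_dd^2$, and $\kappa\sqrt{S_d}\le(\sqrt{1-\varepsilon}+o(1))\,d^2$. Proposition 3 applies to the whole range of widths.

**(b)** Choose $r>1$ and $\rho$ with $r/(r+1)<\rho<\tfrac12+\varepsilon$. By Proposition 2, the loads $\nu_k=\rho r^k$ are inadmissible for some $K$. Apply Theorem 1(b) with $d_k=\lfloor r^{k/2}d\rfloor$. W.h.p., every matrix has a level $k$ with

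$$
N_{d_k}(W)<\rho r^kn_d\le(\tfrac12+\varepsilon)\,n_{d_k}.
$$

This proves the claim with $\Lambda=r^{K/2}$. ∎
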